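# Clustering with Prescribed Degrees: The Ceiling Beyond Rank One

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu, Zeng, Paisley and Zhao show that the transitivity of a rank-one graphex is determined by its degree profile, and ask whether richer kernels can exceed that value. We determine by how much. For every graphical degree sequence we give an explicit number $U$ such that the largest triangle count of a realisation lies between $U-4h^3$ and $U$, where $h=\max\{i:d_i\ge i-1\}$. The order of this error is optimal for $U$, and for $h\ge4$ the count is also within an absolute factor of $U$. A graphex version holds for every realisable integrable profile $\mu$. We then prove a ceiling for each rank $r$: the triangle integral is at most $\int_0^{x_r}\mu^2$, where $x_r$ is the point at which $\int_0^x1/\mu$ reaches $r$. This is attained to within $2\mu(0)^3$ whenever $\mu$ has a rank-one realisation. Finally, for profiles $cf$ with $f(0)=1$ and $f'$ continuous, bounded and negative, the supremum of the transitivity is $1-\frac7{72}c/\!\int\! f^2+o(c)$ as $c\to0$, while every fixed rank gives $O(c)$. For the power-law profiles $c(1+x)^{-\alpha}$ with $c(\alpha-1)<1$, the supremum is approached by kernels that are rank-one outside a bounded region.

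## I. Introduction

A degree distribution limits the clustering of a network, and so does the model fitted to it. When a generator produces too few triangles, it matters which limit has been reached. The first binds every generator, while the second can be removed by changing the model.

The question arises in the work of Xu, Zeng, Paisley and Zhao [1] on partially observed sparse graphs. Their kernels have the form $W=\psi(x)\psi(y)K(x,y)$, with $K$ bounded and equal to $1$ outside a bulk region. They prove that $K\equiv1$ forces the transitivity to equal $(\int\psi^2/\int\psi)^2$. Their generated graphs have transitivity $0.003$–$0.008$ on collaboration networks whose true values are $0.26$–$0.63$. Whether another admissible $K$ could do better is the first of their open problems.

A single dense block shows that the rank-one value can be exceeded. The harder task is to find the limit that replaces it when the whole degree profile is held fixed. This is an extremal problem about finite graphs as well: how many triangles can a graph with a given degree sequence contain?

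**Contributions.**

1. **A formula for every degree sequence.** One greedy pass computes an upper bound on the triangle count that is attained to within $4h^3$, and within an absolute factor if $h\ge4$ (Proposition 1). Nothing is assumed about hubs or about the shape of the sequence. The result passes to graphexes (Proposition 2).
2. **A ceiling for every rank.** A kernel of rank $r$ closes at most as many wedges as are centred on the highest-degree vertices whose reciprocal degrees sum to $r$. For profiles with a rank-one realisation this is tight up to $2\mu(0)^3$, uniformly in $r$ (Proposition 3).
3. **An exact second-order constant.** For smooth profiles with bounded negative slope, the least possible mass of open wedges is asymptotic to $\frac7{72}\mu(0)^3$ as the profile is scaled down. The constant does not depend on its shape (Proposition 4).
4. **An answer to the question of [1].** For a regularly varying profile with $\mu(0)^2<\int\mu$, requiring $K=1$ outside a bounded bulk does not lower the supremum, provided the bulk may be chosen freely (Proposition 5).

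**What is proved, and what is not.** These are extremal results, and we report no experiments. They show that exchangeability and a rank-one tail are compatible with transitivity close to $1$. They do not show that any particular collaboration network is well described by a graphex.

## II. Background

**Graphexes and profiles.** Here a graphex is a symmetric measurable $W:\mathbb R_+^2\to[0,1]$ with $0<\iint W<\infty$ [2]–[4]. Other atomless $\sigma$-finite standard spaces may be used and relabelled. The sample of size $\nu$ places Poisson points at rate $\nu$ and joins $x$ to $y$ with probability $W(x,y)$. The *rank* of $W$ is that of its integral operator.

The marginal is $m(x)=\int W(x,y)\,dy$, and the *profile* $\mu$ is its right-continuous decreasing rearrangement. A point at $x$ has degree $\mathrm{Poisson}(\nu m(x))$. Graphexes with the same profile therefore have the same expected degree counts at every size, and the same tail index.

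**Transitivity.** Put
$$\Delta(W)=\iiint W(x,y)W(y,z)W(z,x).$$
The sample has on average $\nu^3\Delta/6$ triangles and $\nu^3\int\mu^2/2$ wedges (paths with two edges). When $\int\mu^2<\infty$, the expected-count transitivity of [1] is thus
$$\tau(W)=\Delta(W)\Big/\int\mu^2$$
at every size. We write $\Delta^*(\mu)$ and $\tau^*(\mu)$ for the suprema over graphexes with profile $\mu$, and add a subscript $r$ when the rank is at most $r$.

A rank-one realisation exists exactly when $\mu(0)^2\le\int\mu$. It is $\mu(x)\mu(y)/\int\mu$, and its transitivity is
$$\tau_1=\Big(\int\mu^2\Big)^2\Big/\Big(\int\mu\Big)^3.$$
This is the ceiling of [1].

## III. Related work

**Triangles under degree constraints.** The usual benchmark for a degree sequence is $\frac13\sum\binom{d_i}2$, used for example in [5]. It can be wrong by a polynomial factor when there are hubs. Serrano and Boguñá [6] bound clustering in terms of degree correlations, using the fact that an edge lies in fewer triangles than the degree of either endpoint. We use that fact too. Chase [7] found the exact maximum when only the order and the maximum degree are prescribed.

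The closest result is due to Ostroumova Prokhorenkova [8]. For independent regularly varying degrees of infinite variance, she determines the largest transitivity up to factors $n^{\pm\varepsilon}$. Her proof separates a core of hubs from the remaining vertices, as ours does.

**Clustering in independent-edge models.** Caron, Panero and Rousseau [9] obtain the limiting clustering coefficients of a given graphex. Seshadhri, Sharma, Stolman and Goel [10] show that many triangles among bounded-degree vertices require nearly linear embedding dimension. Their model allows truncated inner products, which our rank bound does not cover. Chanpuriya, Musco, Sotiropoulos and Tsourakakis [11] bound triangles spectrally in terms of the overlap between samples. Building dense blocks from vertices of similar degree is the idea behind the BTER model [12], and our constructions start from it.

**What is new relative to [8] and [10].** Proposition 1 applies to all degree sequences. It loses only a constant factor once $h\ge4$, and it is asymptotically exact whenever $h^3$ is negligible. Proposition 3 gives the full trade-off between rank and triangles for a given profile, with leading constant $1$. We know of no earlier counterpart of Proposition 4.

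The standard tools we use are the greedy rule of Gale and Ryser [13], edge switching, the splittance of Hammer and Simeone [14], a clique theorem of Yin and Li [15], and graph limits [16].

## IV. Theory

### A. The ceiling of a degree sequence

Let $d_1\ge\dots\ge d_n\ge1$ be the degree sequence of a simple graph, and let $T^*(d)$ be the largest number of triangles in a realisation. Put $h=\max\{i:d_i\ge i-1\}$. Call $1,\dots,h$ the *core* and the other vertices the *periphery*. Peripheral degrees are at most $h-1$. A core vertex has excess $e_j=d_j-(h-1)\ge0$.

For $0\le t\le n-h$ define
$$\Phi_t=\min_{0\le k\le h}\Big[\sum_{k<j\le h}e_j+\sum_{h<i\le h+t}\min(d_i,k)\Big],\tag{1}$$
and set $b_{h+t}=\Phi_t-\Phi_{t-1}$. As Appendix A shows, $b_i$ is the number of core neighbours that $i$ receives when the excess is handed out greedily in order of degree.

Suppose a vertex of degree $d$ has $b$ neighbours in a complete core, and its other edges form a clique whose members share those neighbours. Its share of the triangles is then
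$$u(d,b)=\binom b2+\frac{b(d-b)}2+\frac13\binom{d-b}2=\frac13\binom b2+\frac{(d-1)(d+b)}6.\tag{2}$$
Set
$$U(d)=\binom h3+\sum_{i>h}u(d_i,b_i).$$

**Proposition 1 (Triangles with prescribed degrees).** *For every graphical sequence,*
$$U(d)-4h^3\le T^*(d)\le U(d).$$
*If $h\ge4$, then also $T^*(d)\ge U(d)/501$. Moreover, $T^*(d)=U(d)$ if, for all $q<p$, the number of $i>h$ with $(d_i,b_i)=(p,q)$ is divisible by $p-q+1$.*

The proof is in Appendix A. The difficulty in the upper bound is that the core need not be complete, and each omitted core edge releases two edges to the periphery. A trimming argument shows that this exchange never takes the count above $U$.

By (2), $U$ lies between $U_0/3$ and $U_0$, where $U_0=\sum_i\binom{\min(d_i,i-1)}2$. For $h\ge4$ we therefore have $T^*\asymp U_0$, with absolute constants. For example, graphical sequences with $d_i\asymp(n/i)^{1/\gamma}$, $1<\gamma<2$, have largest transitivity $\Theta(n^{-(2-\gamma)/(\gamma(\gamma+1))})$. This is the exponent of [8], without the $\varepsilon$.

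When $h^3=o(U_0)$ we obtain the constant as well. With $k$ hubs of degree $n/2$ and all other degrees $2k$, where $1\ll k\ll n$, the formula gives $T^*\sim\frac{11}{12}k^2n$, whereas $U_0\sim2k^2n$.

The error cannot be reduced to $o(h^3)$. By Goodman's identity [17], a graph and its complement together contain $\binom n3-\frac12\sum d_i(n-1-d_i)$ triangles. For the $2k$-regular sequence on $3k$ vertices this gives $T^*\le\frac32k^3+O(k^2)$, while $U=2k^3+O(k^2)$.

### B. The ceiling of a degree profile

For a profile $\mu$, put $h=\sup\{x:\mu(x)\ge x\}$ and
$$\Phi(t)=\min_{0\le k\le h}\Big[\int_k^h(\mu-h)+\int_h^{h+t}\min(\mu,k)\Big].\tag{3}$$
This function is concave, and $b(h+t)=\Phi'(t)$ satisfies $0\le b\le\mu$ almost everywhere. Set
$$\mathcal U(\mu)=h^3+\int_h^\infty(\mu^2+\mu b+b^2).$$

**Proposition 2 (The unrestricted ceiling).** *If $\mu$ is the profile of a graphex, then*
$$\max\{\mathcal U(\mu)-24h^3,\ \mathcal U(\mu)/501\}\le\Delta^*(\mu)\le\mathcal U(\mu).$$
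*In particular, $\Delta^*(\mu)\asymp\int\min(\mu(x),x)^2\,dx$, with absolute constants.*

The proof is in Appendix B. Thus the degrees force low transitivity exactly when $\int\min(\mu,x)^2$ is small compared with $\int\mu^2$. In that case most wedges are centred on hubs of degree far above $h$.

### C. The ceiling at rank $r$

Let $x_r=\sup\{x:\int_0^x1/\mu\le r\}$, with $1/0=\infty$.

**Proposition 3 (Rank against triangles).** *Every graphex with profile $\mu$ and rank at most $r$ satisfies $\Delta(W)\le\int_0^{x_r}\mu^2$. If $\mu(0)^2\le\int\mu$, then for every integer $r\ge1$,*
$$\int_0^{x_r}\mu^2-2\mu(0)^3\le\Delta^*_r(\mu)\le\int_0^{x_r}\mu^2.\tag{4}$$

The proof is in Appendix C. A clique uses one unit of rank, and the reciprocal degrees of its vertices integrate to $1$. The upper bound says that no use of the rank is better than spending it at this rate on the highest degrees.

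### D. The cost of unequal degrees

Letting $r\to\infty$ in (4) leaves open a wedge mass of at most $2\mu(0)^3$. Some loss is unavoidable for a strictly decreasing profile, since the vertices of an isolated clique have equal degrees. For slowly varying profiles the loss can be computed exactly.

**Proposition 4 (The constant $7/72$).** *Let $f:\mathbb R_+\to(0,1]$ be integrable, with $f(0)=1$ and with $f'$ continuous, bounded and strictly negative. As $c\to0$,*
$$\int(cf)^2-\Delta^*(cf)=\Big(\frac7{72}+o(1)\Big)c^3.$$
*Equivalently,*
$$\tau^*(cf)=1-\frac{7c}{72\int f^2}+o(c).$$

The proof is in Appendix D. The construction groups vertices of nearly equal degree into cliques and corrects their degrees in two ways. The lower half of each clique loses a few internal edges. The upper half gains a few neighbours of much smaller degree.

Raising a fraction $p$ of a clique relative to the rest costs $1-p$ by the first method and $2p(1-p)$ by the second. The cheaper cost integrates to $7/24$, and summing over degrees contributes a factor $\int_0^1y^2dy=1/3$. A duality argument shows that no kernel does better.

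### E. A rank-one tail is no obstacle

Call a graphex with marginal $m$ *admissible* if $W=\psi(x)\psi(y)K(x,y)$, where $\psi=m/\sqrt{\int m}$, $K$ is bounded, and $K=1$ outside $B\times B$ for some set $B$ of finite measure. After relabelling, this is the form used in [1], with the bulk and its resolution left free.

**Proposition 5 (Admissible kernels approach the ceiling).** *Suppose $\mu>0$, $\mu(0)^2<\int\mu$, and $\mu(x)=o(\int_x^\infty\mu)$ as $x\to\infty$. Then the supremum of $\tau$ over admissible graphexes with profile $\mu$ is $\tau^*(\mu)$.*

The proof is in Appendix E. The last hypothesis holds for every integrable regularly varying profile.

## V. The power-law family

Take the family $\mu(x)=c(1+x)^{-\alpha}$ of [1], with $\alpha>1$ and $c(\alpha-1)<1$. Its rank-one ceiling is
$$\tau_1=c(\alpha-1)^3/(2\alpha-1)^2.$$
Evaluating (4) gives
$$0\le1-\big(1+(\alpha+1)cr\big)^{-\frac{2\alpha-1}{\alpha+1}}-\tau^*_r\le2(2\alpha-1)c.\tag{5}$$
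For fixed $\alpha$ and $c\to0$, this identifies the limiting transitivity as a function of $cr$. Reaching any fixed value in $(0,1)$ takes rank of order $1/\tau_1$. With unrestricted rank, Proposition 4 gives
$$\tau^*=1-\frac7{72}\Big(\frac{2\alpha-1}{\alpha-1}\Big)^3\tau_1+o(\tau_1).$$
So the true ceiling tends to $1$ as the rank-one ceiling tends to $0$. By Proposition 5, admissible kernels approach it without changing the expected degree counts at any size.

**A numerical instance.** For $\alpha=3/2$ and $c=0.05$ we have $\tau_1\approx0.0016$ and $\tau^*\ge0.8$. By (5), transitivity $0.63$ requires rank at least $20$, and rank $66$ suffices. If $K$ is constant on the cells of a $4\times4$ bulk grid, as in the estimator of [1], then $W$ has rank at most $5$. On this profile such a kernel stays below $0.33$, wherever the bulk is cut off.

## VI. What remains open

**The constant when $h^3$ is the main term.** We have not optimised the numbers $4$ and $501$. For infinite-variance power laws, $U$ has order $h^3$, so Proposition 1 determines the order of $T^*$ but not its leading constant.

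**Fitting the kernels.** Our constructions start from a known profile. We do not address how well a kernel of rank $1/\tau_1$ can be estimated from a vertex sample.

## VII. Conclusion

The clustering permitted by the degrees is described, up to an error of order $h^3$, by one greedy allocation of the hubs' edges. For profiles with a rank-one realisation, the share available at rank $r$ is described by the integral of the reciprocal degree. On dilute power-law profiles the first limit is near $1$, while the second is near $0$ at any fixed rank. The ceiling of [1] is there a consequence of low rank, and it can be removed within the exchangeable class.

## Appendix: Proofs

### A. Proposition 1

**The greedy allocation.** An *allocation* is a simple bipartite graph between core and periphery with core degrees at most $e_j$ and peripheral degrees $b_i'\le d_i$. Split its edges according to whether the core endpoint exceeds $k$. For every set $I$ of peripheral vertices this gives
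$$\sum_{i\in I}b'_i\le\Phi_{|I|}.\tag{6}$$

Give each core vertex $j$ a budget $e_j$, and process $i=h+1,\dots,n$ in order. Let $A_i$ be the set of core vertices with positive budget before step $i$. Join $i$ to the $\min(d_i,|A_i|)$ members of $A_i$ with the largest budgets, and lower each of those budgets by one. Call $i$ *short* if $|A_i|<d_i$. A short vertex is joined to all of $A_i$, and these sets are nested.

We claim that the first $t$ steps place exactly $\Phi_t$ edges. By (6), it suffices to show that they place at least as many as one of the brackets in (1). If none of these $t$ vertices is short, take $k=h$.

Otherwise let $\ell$ be the last short one, and put $S=A_{\ell+1}$ and $k=|S|$. The core vertices outside $S$ are exhausted, and account for at least $\sum_{j>k}e_j$ edges. Each $i$ with $\ell<i\le h+t$ sends $d_i$ edges to $S$. It remains to show that every peripheral $i\le\ell$ is joined to all of $S$.

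Suppose $i$ misses $j\in S$. Then $i$ is not short, so $i<\ell$ and $i$ has $d_i\ge d_\ell>|A_\ell|$ neighbours. One of them, $j'$, lies outside $A_\ell$. After step $i$, the budget of $j$ exceeds that of $j'$ by at most one. This remains true, because $j'$ is never preferred to a vertex with a larger budget. But before step $\ell$ the budget of $j'$ is $0$ and that of $j$ is at least $2$. This contradiction proves the claim.

Hence $b_i=\min(d_i,|A_i|)$, which is non-increasing. In any realisation, each core vertex $j$ has at least $e_j$ peripheral neighbours, so some allocation has $\sum e_j$ edges. By (6), the greedy allocation exhausts every budget.

**Upper bound.** Let $G$ be a realisation with $T$ triangles. Let $\omega_j$ be the number of other core vertices not adjacent to the core vertex $j$, and let $\Omega=\frac12\sum\omega_j$. Then $j$ has $e_j+\omega_j$ peripheral neighbours. Discard its edges to the $\omega_j$ of them with the largest indices. The remaining cross edges form an allocation. Write $b_i''$ and $b_i'$ for the numbers of core neighbours of $i$ before and after this trimming.

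We compute $3T$ by counting the triangles on each edge of $G$. An adjacent core pair $j,j'$ has at most $h-2-\max(\omega_j,\omega_{j'})$ common neighbours in the core.

Trimming removes at most $\max(\omega_j,\omega_{j'})$ of its common peripheral neighbours. Indeed, suppose the lost common neighbour of smallest index was discarded by $j$. Then $j$ discarded all the later ones too, so at most $\omega_j$ were lost. The core edges therefore contribute at most
$$(h-2)\Big[\binom h2-\Omega\Big]+\sum_{i>h}\binom{b_i'}2.$$

An edge at a peripheral vertex $i$ lies in at most $d_i-1\le h-2$ triangles. Charge each cross edge to its peripheral end, and split each peripheral edge equally between its ends. Since $\sum(b_i''-b_i')=2\Omega$, these edges contribute at most
$$\frac12\sum_{i>h}(d_i-1)(d_i+b_i'')\le\frac12\sum_{i>h}(d_i-1)(d_i+b_i')+(h-2)\Omega.$$

The terms in $\Omega$ cancel, and (2) gives $T\le\binom h3+\sum u(d_i,b_i')$. By (6), $b$ majorises $b'$, so convexity gives $\sum\binom{b_i'}2\le\sum\binom{b_i}2$. Summation by parts and (6) give $\sum(d_i-1)b_i'\le\sum(d_i-1)b_i$. Hence $T\le U$.

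**Equality.** Take the complete core and the greedy allocation. Short vertices with equal $(d_i,b_i)$ have the same core neighbours. Under the divisibility condition, partition each such class into cliques of size $d_i-b_i+1$. This realises $d$ with $U$ triangles.

**Lower bound.** Put $a_i=d_i-b_i$ and
$$Z=\sum_{i>h}a_i=\sum_{i>h}d_i-\sum_{j\le h}e_j,$$
which is twice the splittance. In any realisation the periphery spans $Z/2-\Omega$ edges. In particular, $Z$ is even.

*Case 1: $Z<4h^2$.* Choose a realisation minimising $\Omega$. Let $j,j'$ be non-adjacent core vertices. Any two of their common peripheral neighbours $i,i'$ are adjacent, since otherwise replacing $ji,j'i'$ by $jj',ii'$ would lower $\Omega$. As peripheral degrees are below $h$, there are at most $h$ such common neighbours.

Counting the triangles with at least two core vertices gives
$$T\ge\binom h3-h\Omega+\sum_{i>h}\binom{b_i''}2-h\Omega.$$
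Now $\binom{d_i}2-\binom{b_i''}2\le h(d_i-b_i'')$ and $\sum(d_i-b_i'')=Z-2\Omega$. Hence $T\ge U_0-hZ\ge U-4h^3$.

*Case 2: $Z\ge4h^2$.* Start with the complete core and the greedy allocation. List the short vertices in order, and repeatedly remove the longest initial run $B$ with $|B|\le1+\min_Ba_i$. Make each run a clique. Note that $|B|\le h$.

Let $B^+$ be $B$ together with the next vertex of the list. After the last run, use a dummy vertex with $d=b=a=0$. In either case $\min_{B^+}a_i\le|B|-1$. Let $\delta_B$ and $\delta_B'$ be the decreases of $d_i$ and $b_i$ along $B^+$. Each sums to at most $h$ over the runs.

A vertex $i\in B$ still lacks $l_i=a_i-|B|+1$ edges, and $0\le l_i\le\delta_B+\delta_B'$. The total $L=\sum l_i$ is therefore at most $2h^2$, and it is even.

The members of $B$ share $\min_Bb$ core neighbours. So each $i\in B$ can be credited with
$$\binom{b_i}2+\frac{|B|-1}2\min_Bb+\frac13\binom{|B|-1}2\ \ge\ u(d_i,b_i)-\frac h2(l_i+\delta_B')$$
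triangles. A peripheral vertex that is not short is credited with $\binom{d_i}2=u(d_i,b_i)$. The graph thus has at least $U-\frac32h^3$ triangles.

We complete the degrees inside the peripheral graph $H$. Choose deficient vertices $v,w$, allowing $v=w$ if that vertex lacks at least two edges. If they are distinct and non-adjacent, join them.

Otherwise choose an ordered edge $(x,y)$ of $H$ with $x\notin N_H[v]$ and $y\notin N_H[w]$, where $N_H[\cdot]$ is the closed neighbourhood. Replace $xy$ by $vx$ and $wy$. Such an edge exists because $H$ has at least $Z-L\ge2h^2$ ordered edges, and at most $2h(h-1)$ are excluded.

There are at most $h^2$ steps, and each destroys at most $h$ triangles. The resulting realisation has at least $U-\frac52h^3$ triangles.

**The constant factor.** Yin and Li [15] prove the following. A non-increasing graphical sequence with $d_k\ge k-1$, and with $d_i\ge2(k-1)-i$ for all $i<k$, has a realisation containing $K_k$.

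This applies with $k=q+1$, where $q=\lfloor h/2\rfloor$. For $h\ge4$ it gives
$$T^*\ge(q^3-q)/6\ge q^3/8\ge h^3/125.$$
Hence $U\le T^*+4h^3\le501\,T^*$. ∎

### B. Proposition 2

**Continuity of the formula.** Let non-increasing functions $\mu_N$ converge to $\mu$ in $L^1$. They converge at the continuity points of $\mu$, so $h_N\to h$. The bracket in (3) converges uniformly in $k$, so $\Phi_N\to\Phi$ pointwise. By concavity, $\Phi_N'\to\Phi'$ almost everywhere.

The integrand of $\mathcal U(\mu_N)$ at $h_N+t$ is at most $3h_N\mu_N(h_N+t)$, and this bound converges in $L^1$. Generalised dominated convergence gives $\mathcal U(\mu_N)\to\mathcal U(\mu)$.

The same argument applies to degree sequences $d^{(N)}$ with $d^{(N)}_{\lceil Nx\rceil}/N\to\mu$ in $L^1$. One uses the linear interpolation of $N^{-2}\Phi_{Nt}$, which is concave by Appendix A. It gives $h(d^{(N)})/N\to h$ and $6U(d^{(N)})/N^3\to\mathcal U(\mu)$.

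**Upper bound.** We use two facts from [16]. Every graphon is the limit of a sequence of graphs, in the sense that all homomorphism densities converge. Every sequence of graphs of growing order has a subsequence converging to a graphon. Star densities are the moments of the degree distribution, so degree distributions converge as well.

Let $W$ have profile $\mu$. For an integer $R$, let $W_R$ be its restriction to $[0,R]^2$, with profile $\mu_R$. Then $\mu_R\to\mu$ in $L^1$ and $\Delta(W_R)\to\Delta(W)$.

Take graphs $G_N$ on $RN$ vertices converging to $W_R$, rescaled to the unit square. Proposition 1 gives $\Delta(W_R)\le\mathcal U(\mu_R)$ in the limit. Now let $R\to\infty$.

**Lower bound.** Replace each $G_N$ by a realisation of its degree sequence with the most triangles, and pass to a convergent subsequence. The limit is a kernel $W'$ on $[0,R]^2$ with profile $\mu_R$ and
$$\Delta(W')\ge\max\{\mathcal U(\mu_R)-24h(\mu_R)^3,\ \mathcal U(\mu_R)/501\}.$$

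The marginals $m_R$ of $W_R$ and $m'$ of $W'$ have the same distribution. So there is a coupling of two copies of Lebesgue measure on $[0,R]$ concentrated on $\{(x,x'):m_R(x)=m'(x')\}$. Replace $[0,R]$ by this coupled space.

Between two of its points use $W'(x',y')$. For all other pairs use $W$, reading the first coordinate of a coupled point. Every point keeps its original marginal. The new graphex therefore has profile $\mu$, and its triangle integral is at least $\Delta(W')$. Let $R\to\infty$. ∎

### C. Proposition 3

**Upper bound.** Write $dT=W(x,y)W(y,z)W(z,x)\,dx\,dy\,dz$. On $\{m>\varepsilon\}$, the kernel $P(x,y)=W(x,y)/\sqrt{m(x)m(y)}$ is Hilbert–Schmidt and has rank at most $r$. Its norm is at most $1$, because
$$|\langle\varphi,P\varphi\rangle|\le\frac12\iint W(x,y)\Big(\frac{\varphi(x)^2}{m(x)}+\frac{\varphi(y)^2}{m(y)}\Big)\le\|\varphi\|_2^2.$$
Thus $\operatorname{tr}P^3\le r$. Letting $\varepsilon\to0$ gives
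$$\int\frac{dT}{m(x)m(y)m(z)}\le r.\tag{7}$$

Fix $\theta>0$ and put
$$g(p)=(p-\theta^3/p^2)_+,\qquad J(p,q)=\frac{g(p)+g(q)}{2\min(p,q)}.$$
Since $\int W(x,z)W(y,z)\,dz\le\min(m(x),m(y))$, we have
$$\int J(m(x),m(y))\,dT\le\int m\,g(m)=\int(\mu^2-\theta^3/\mu)_+.\tag{8}$$

We claim that for $p\ge q\ge s>0$,
$$1-\frac{\theta^3}{pqs}\le\frac{J(p,q)+J(p,s)+J(q,s)}3.\tag{9}$$
Both sides are continuous and piecewise linear in $\theta^3$, with breaks only at $s^3,q^3,p^3$. For $\theta\ge p$ the left side is non-positive. At $\theta=0$ each $J$ is at least $1$. It remains to check $\theta=q$ and $\theta=s$. For $v\ge\theta$ we use
$$g(v)=3\theta(1-\theta/v)+(v-\theta)^3/v^2\ge3\theta(1-\theta/v).$$

At $\theta=q$, the right side of (9) is at least
$$\frac{g(p)}{3q}\ge1-\frac qp\ge1-\frac{q^2}{ps}.$$

At $\theta=s$, put $X=s/p\le Y=s/q\le1$. The right side of (9) is
$$\frac{g(p)+g(q)}6\Big(\frac1q+\frac1s\Big)\ge\frac{(1+Y)(2-X-Y)}2=1-XY+\frac{(Y-X)(1-Y)}2.$$
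The left side is $1-XY$, so (9) follows.

Integrate (9) against $dT$ and use (7) and (8). This gives
$$\Delta(W)\le r\theta^3+\int(\mu^2-\theta^3/\mu)_+.$$
If $\mu(x_r)>0$, then $\int_0^{x_r}1/\mu=r$, and the choice $\theta=\mu(x_r)$ makes the right side $\int_0^{x_r}\mu^2$. If $\mu(x_r)=0$, the assertion is the trivial bound $\Delta\le\int\mu^2$.

**Lower bound.** Put $M=\mu(0)$, and call $\int_B\mu$ the *volume* of $B$. Starting at $0$, cut consecutive intervals $B_j$ of volume $a_j^2$, where $a_j$ is the value of $\mu$ at the left end of $B_j$. Stop after $r-1$ cuts, or earlier if the next cut would leave volume below $M^2$. The remaining half-line $B_*$ has volume at least $M^2$.

On each of these sets, of volume $v$, put the kernel $\mu(x)\mu(y)/v\le1$. Put $0$ between different sets. The result has marginal $\mu$ and rank at most $r$.

A set with $\bar\mu=v^{-1}\int_B\mu^2$ contributes $\bar\mu^3$ to $\Delta$. This falls short of $\int_B\mu^2$ by $v\bar\mu-\bar\mu^3$. On $B_j$ we have $\bar\mu\ge a_{j+1}$, so the AM–GM inequality gives
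$$a_j^2\bar\mu-\bar\mu^3\le\tfrac23(a_j^3-\bar\mu^3)\le\tfrac23(a_j^3-a_{j+1}^3).$$
These shortfalls sum to at most $\frac23M^3$.

If we stopped early, $B_*$ has volume below $2M^2$. Its shortfall is at most $\max_{t\ge0}(2M^2t-t^3)<\frac43M^3$. Hence $\Delta\ge\int\mu^2-2M^3$.

Otherwise one more interval $B_r$ of volume $a_r^2$ fits inside $B_*$. Each $B_j$ satisfies $\int_{B_j}1/\mu\ge a_j^{-2}\int_{B_j}\mu=1$, so $B_1,\dots,B_r$ cover $[0,x_r)$. Since $\int_{B_r}\mu^2\le M^3$, we obtain $\Delta\ge\int_0^{x_r}\mu^2-\frac53M^3$. ∎

### D. Proposition 4

Replacing $W(x,y)$ by $W(cx,cy)$ turns the profile into $f(cx)$ and multiplies triple integrals by $c^{-3}$. The mass of vertices with degree in $dy$ is then $\rho(y)\,dy/c$. Here $\rho=1/|f'\circ f^{-1}|$ is continuous on $(0,1]$ and bounded below by some $\rho_0>0$. For this profile we must show that the infimum of
$$\Lambda(W)=\iiint W(x,y)W(x,z)(1-W(y,z))=\int m^2-\Delta(W)$$
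tends to $7/72$. Fix $\eta\in(0,1)$.

**Construction.** We use up the degrees from the top, one component at a time. Suppose the unused vertices have degrees in $(0,y]$, where $y>\eta$, and have degree density $(\rho-O(c))/c$. We verify below that this form is maintained.

Choose $y'<t<y$ so that the unused vertices in each of the degree ranges $[y',t]$ and $[t,y]$ have mass $t/2$. Then $y-y'=O(c)$. Identify these vertices with a block $[0,t]$, with decreasing prescribed degree $F$. We have $F(t/2)=t$ and
$$-F'=(1+o(1))\epsilon,\qquad\epsilon=c/\rho(t),$$
uniformly over the blocks. Start with $W=1$ on the block and make two corrections.

- On $[t/2,t]^2$, subtract $\delta(x)\delta(x')/\int_{t/2}^t\delta$, where $\delta=t-F$. The subtracted term is $O(c)$, so $W$ stays in $[0,1]$. The lower half now has degree $F$.
- For $v\in(0,t/2)$, take mass $-F'(v)\,dv$ of unused vertices of degree $v$. Join these *satellites* to $[0,v]$ and to nothing else. A point $x<t/2$ gains degree $F(x)-t$, as required.

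Continue from $y'$ until the top degree is at most $\eta$. While the density remains above $\rho/(2c)$, each block lowers it by at most $2c/\rho_0$. There are $O(1/c)$ blocks, since each has mass at least $\eta/2$ and degrees at least $\eta/2$. The total decrease is therefore $O(1)$, and by induction the density keeps the stated form for small $c$.

Triples inside a block contribute to $\Lambda$ at most
$$t\int\delta=(1+o(1))\,\epsilon t^3/8.$$
A satellite's neighbourhood is complete. Triples with one satellite therefore contribute only when it is an end of the wedge, and they give
$$(2+o(1))\,\epsilon\int_0^{t/2}v(t-v)\,dv=(1+o(1))\,\epsilon t^3/6.$$
Triples with two satellites give $O(c^2)$. Since $y-y'=(1+o(1))\epsilon t$, the component contributes at most $(\frac7{24}+o(1))\,t^2(y-y')$. The sum over components is at most $\frac7{72}+o(1)$.

The unused vertices have degrees at most $\eta$ and volume tending to infinity. By (4) with $r$ large, they can be realised separately with $\Lambda\le3\eta^3$. Letting $c\to0$ and then $\eta\to0$ proves the upper bound on the infimum.

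**Near-cliques.** For the converse, let $W$ have the given profile. We may assume $\Lambda(W)\le1$. Define
$$D(x,y)=\int|W(x,z)-W(y,z)|\,dz,$$
$$E(x,y)=\int\big[W(x,z)+W(y,z)-2W(x,z)W(y,z)\big]dz.$$
Then
$$\iint WE=2\Lambda,\qquad E\ge D,\qquad E(x,y)\ge\int W(x,z)(1-W(x,z))\,dz.$$

Fix $0<\gamma\le\eta/100$. Call $x$ *good* if $m(x)\ge\eta$ and $\int W(x,y)E(x,y)\,dy\le\gamma^2$. The points with $m\ge\eta$ that are not good have mass at most $2/\gamma^2$. For good $x$, put $w=W(x,\cdot)$ and $t=m(x)$. Then
$$\int_{D(x,\cdot)>\gamma}w\le\gamma,\qquad\int w(1-w)\le\gamma^2/t\le\gamma.\tag{10}$$

Let $B=B(x)=\{y:D(x,y)\le2\gamma\}$ have mass $s$. By (10), $s\ge t-\gamma$, and every $y\in B$ satisfies
$$|m(y)-t|\le2\gamma,\qquad\int_BW(y,\cdot)\ge t-3\gamma,\qquad\int_Bw\,W(y,\cdot)\ge t-4\gamma.$$
Integrating the last inequality over $y\in B$ gives $s(t-4\gamma)\le\int_Bwm\le t(t+2\gamma)$. Hence $s\le t+7\gamma$. With $\zeta=11\gamma/\eta$, it follows that
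$$\int_B(1-W(y,\cdot))\le10\gamma\le\zeta s\qquad(y\in B).\tag{11}$$

Suppose two good points have $D(x,x')>2\gamma$. No point is within $\gamma$ of both, so (10) gives $\int\min(W(x,\cdot),W(x',\cdot))\le2\gamma$. Then $D(x,x')\ge2\eta-4\gamma>4\gamma$, and $B(x)$ and $B(x')$ are disjoint.

A maximal family of good points at mutual distances above $2\gamma$ therefore yields disjoint sets $B$ covering all good points. The family is finite, because $\{m\ge\eta/2\}$ has finite mass.

**The cost of one near-clique.** Let $\Lambda_B$ be the part of $\Lambda$ in which the centre $x$ and at least one of $y,z$ lie in $B$. Then $\Lambda\ge\sum_B\Lambda_B$. Put
$$Q=\iint_{B\times B}(1-W),\qquad p(z)=\frac1s\int_BW(x,z)\,dx\quad(z\notin B).$$

By (11), any two points of $B$ have common neighbourhood of mass at least $(1-2\zeta)s$ in $B$. Also by (11), for $z\notin B$ and $p=p(z)$,
$$\begin{aligned}\iint_{B\times B}W(x,y)W(x,z)(1-W(y,z))\,dx\,dy&\ge s^2p(1-p)-\zeta s^2\min(p,1-p)\\&\ge(1-2\zeta)s^2p(1-p).\end{aligned}$$
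Consequently
$$\Lambda_B\ge(1-2\zeta)\,s\Big[Q+s\int_{B^c}2p(1-p)\Big].\tag{12}$$

Let $g(p)=(1-p)\min(2p,1)$ on $[0,1]$. This function is concave and vanishes at both ends. It satisfies
$$g'\ge-1,\qquad g(p)\le2p(1-p),\qquad\int_0^1g=\frac7{24}.$$

For $x\in B$, let $q(x)$ be the fraction of $B$ whose degree exceeds $m(x)$. Degrees have no atoms, so $q$ is uniformly distributed on $[0,1]$. Put $\phi=g'(q)$. Then $\int_B\phi=0$. Since $g'$ is non-increasing, $\int_B\phi\,W(\cdot,z)\le s\,g(p(z))$.

Integrate the identity
$$m(x)=s-\int_B(1-W(x,\cdot))+\int_{B^c}W(x,\cdot)$$
against $\phi$. This gives
$$\int_B\phi\,m\le Q+s\int_{B^c}2p(1-p).\tag{13}$$

Write $m=F(q)$ on $B$, with $F$ decreasing. Let $\rho_B$ be the maximum of $\rho$ on $[t-2\gamma,t+2\gamma]\cap(0,1]$. The degree density there is at most $\rho_B/c$, so $F(q)-F(q')\ge(q'-q)sc/\rho_B$ for $q<q'$. Integration by parts gives
$$\int_B\phi\,m=s\int_0^1g\,d(-F)\ge\frac7{24}\,\frac{s^2c}{\rho_B}.$$
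Together with (12) and (13), this yields
$$\Lambda_B\ge(1-2\zeta)\frac7{24}\,\frac{s^3c}{\rho_B}\ge(1-\xi)\frac7{24}\int_B\frac{c\,m^2}{\rho(m)}.$$
Here $\xi\to0$ as $\gamma\to0$, uniformly in $c$, $W$ and $B$, because $\rho$ is uniformly continuous on $[\eta/2,1]$.

**Summation.** The integral of $cm^2/\rho(m)$ over $\{m\ge\eta\}$ equals $\int_\eta^1y^2dy$. The points that are not good account for at most $2c/(\gamma^2\rho_0)$ of it. Therefore
$$\Lambda(W)\ge(1-\xi)\frac7{24}\Big[\frac{1-\eta^3}3-\frac{2c}{\gamma^2\rho_0}\Big].$$
Let $c\to0$, then $\gamma\to0$, then $\eta\to0$. ∎

### E. Proposition 5

Let $W$ have marginal $m$ and profile $\mu$, and put $M=\mu(0)$ and $V=\int\mu$. We modify $W$ twice without changing $m$.

**Averaging the tail.** Take $\theta=\mu(x_0)$ with $x_0$ large, and put $S=\{m>\theta\}$ and $v=\int_{S^c}m$. By hypothesis, $v\ge\int_{x_0}^\infty\mu\ge M\theta$. Let $W_1$ be symmetric and equal to $W$ on $S\times S$, with
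$$W_1(x,y)=\frac{m(y)}v\int_{S^c}W(x,\cdot)\qquad(x\in S,\ y\notin S),$$
$$W_1(x,y)=\frac{m(x)m(y)}{v^2}\iint_{S^c\times S^c}W\qquad(x,y\notin S).$$
Its marginal is $m$. Outside $S\times S$ it satisfies $W_1\le m(x)m(y)/v\le1$.

**Making the tail rank-one.** Fix $\lambda\in(0,1)$, and let $B=\{m>\theta'\}$ with $0<\theta'<\theta$. For $x\in B$ put
$$\delta(x)=\frac{m(x)}V\int_Bm-\lambda\int_BW_1(x,\cdot).$$
Since $\int_{B^c}W_1(x,\cdot)\le m(x)\int_{B^c}m/v$, we have $\delta=(1-\lambda+o(1))\,m$ uniformly as $\theta'\to0$. Define
$$W_2(x,y)=\begin{cases}\lambda W_1(x,y)+\delta(x)\delta(y)/\int_B\delta,&x,y\in B,\\[2pt] m(x)m(y)/V,&\text{otherwise.}\end{cases}$$

Its marginal is $m$. For small $\theta'$ it takes values in $[0,1]$, because on $B\times B$ it is non-negative and at most $\lambda+(1-\lambda+o(1))M^2/V$, and $M^2<V$. It is admissible, since $B$ has finite measure and $K\le V/\theta'^2$ on $B\times B$.

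Finally, $\Delta(W_2)\ge\lambda^3\Delta(W\mathbf 1_{S\times S})$. The right side tends to $\Delta(W)$ as $\lambda\to1$ and $x_0\to\infty$. ∎
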